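# Tractable Conservative Weighted CSPs Need Only Polylogarithmic Space in the Domain Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft arc consistency stores costs for every value, which rules it out for weighted CSPs with very large domains. Bounds arc consistency avoids this storage but gives weaker lower bounds. We ask whether weighted CSPs can be solved *exactly*, in polynomial time, without storing anything per value. We answer this for all conservative languages (those containing every unary cost function) of fixed arity $r$, with cost functions evaluated on demand. Such a language is either NP-hard, or its instances are solved in polynomial time with space polynomial in the number of variables and polylogarithmic in the domain size $d$, the costs and the number of cost functions. One deterministic algorithm covers all the tractable languages, hard constraints included. To our knowledge, the best previous space bound in polynomial time was linear in $d$, even for binary submodular costs. For costs that are submodular in the given domain order, our running time grows with $d$ as $d^{\max(r,2+\varepsilon)}$ up to logarithmic factors, and $d^r$ evaluations are necessary. For the tractable languages, we also show how to write out an optimal soft arc consistency closure in space polylogarithmic in $d$, after deleting the values that occur in no solution.

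## 1. Introduction

A Weighted Constraint Satisfaction Problem (WCSP) asks for an assignment that minimizes a sum of local cost functions. When variables denote dates or positions in a genome, there may be a few dozen variables and hundreds of millions of values. The cost functions are then given by procedures, and memory becomes the scarce resource.

The strongest soft arc consistencies, OSAC and VAC (Cooper, de Givry, Sànchez, Schiex, Zytnicki, & Werner, 2010), move costs to and from individual values. Their space is therefore at least linear in the domain size $d$. Zytnicki, Gaspin, de Givry, and Schiex (2009) introduced bounds arc consistency (BAC), which keeps data only for the two ends of each domain. BAC gives up much of the power of these consistencies. For instance, OSAC reaches the optimum of every submodular problem (Cooper, 2008), and BAC does not. Zytnicki et al. closed by suggesting that bounds reasoning be combined with VAC. Behind this suggestion lies a general question: how much of the power of value-by-value reasoning can be had without value-by-value memory?

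We study this question for *conservative* languages, in which arbitrary unary costs are allowed. This is the natural setting for WCSP solvers, since projections create arbitrary unary costs. Kolmogorov and Živný (2013) determined which conservative languages are tractable. Their algorithm starts by enforcing strong 3-consistency, and so stores relations on pairs of values. For binary submodular networks with $e$ cost functions, Ajanthan, Hartley, and Salzmann (2017) reduced the memory of flow algorithms from $O(ed^2)$ to $O(ed)$. We know of no polynomial time algorithm for this class with space sublinear in $d$.

We prove that, at fixed arity, every tractable conservative language can be solved in polynomial time with space *polylogarithmic* in $d$ and polynomial in the number of variables (Theorem 4.9). The proof has two parts. Section 3 solves submodular networks by a recursion on intervals, in which bounds consistency handles the hard constraints. Section 4 makes any network over a tractable conservative language submodular, by deleting values and reordering domains. This transformation runs in logarithmic space, because it replaces propagation by a single round of deletions.

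Section 5 shows that, for the same networks, the cost moves of an optimal soft arc consistency closure can also be produced in space polylogarithmic in $d$. Section 6 examines the limits. Our dependence on $d$ for submodular networks is nearly optimal. Extending the space bound to acyclic networks, or to all tractable languages, would give a major improvement for directed reachability.

## 2. Definitions and Notations

This section fixes the model of computation and states the three published results on optimization that we use.

### 2.1 Weighted Constraint Networks

**Definition 2.1** *A weighted constraint network (WCN) has variables $x_1,\dots,x_n$, domains $D(x_i)$ of at most $d$ consecutive integers, and $e$ cost functions. A cost function $w_S$, with scope $S\subseteq\{1,\dots,n\}$, maps the tuples on $S$ to $\mathbb N\cup\{\infty\}$. A tuple is* allowed *if its cost is finite. The cost of a complete assignment $y$ is $f(y)=\sum_S w_S(y_S)$. A* solution *is an assignment of finite cost. A value is* viable *if it occurs in a solution.*

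To *solve* a WCN is to find a solution of minimum cost, or to report that there is none. Several cost functions may share a scope. Costs are added in the ordinary way, and all our hypotheses refer to this addition. If an intolerable cost $k$ is given, the optimum is compared with it at the end.

The maximum arity $r$ is a constant. We are given an integer $U\ge1$ that bounds the sum of the largest finite costs of the cost functions, and we set
$$L=\lceil\log_2(2nedU)\rceil .$$
Values, indices and costs take $O(L)$ bits. Cost functions are accessed by evaluation, from a read-only table or a procedure, and output is write-only. *Space* means the number of bits of working memory, not counting the memory of the evaluation procedure. *Polynomial time* means time polynomial in $n$, $e$, $d$ and $\log U$. All algorithms are deterministic.

### 2.2 Submodularity

We write $\wedge$ and $\vee$ for the componentwise minimum and maximum. A *box* is a product of intervals, and $[p,q]$ is the box with corners $p\le q$. Its *width* is the largest number of values in one of its sides.

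**Definition 2.2** *A WCN is submodular iff $w_S(p\wedge q)+w_S(p\vee q)\le w_S(p)+w_S(q)$ for all its cost functions $w_S$ and all tuples $p,q$.*

In a submodular WCN, allowed tuples and solutions are closed under $\wedge$ and $\vee$. Every unary cost function is submodular.

**Fact 2.3** *A minimizer of a submodular set function $h:2^E\to\{0,\dots,M\}$, with $|E|=N$, can be found with $O(N^2\log(2NM))$ evaluations, in time and space polynomial in $N$ and $\log M$.*

This is the cutting plane method of Vaidya (1996) applied to the Lovász extension; see also Lee, Sidford, and Wong (2015). The number of evaluations matters only for the exponent of $d$ in Theorem 3.3. Any polynomial algorithm would do for our other results.

Soft arc consistency applies *cost moves* $\varphi_{S,i}:D(x_i)\to\mathbb Q$, for $i\in S$. The amount $\varphi_{S,i}(a)$ is moved from $w_S$ to the value $a$ of $x_i$, which receives $\theta_i(a)=\sum_{S\ni i}\varphi_{S,i}(a)$ in total. Projecting every minimum to the constant cost $w_\varnothing$ then gives the lower bound
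$$\mathrm{lb}(\varphi)=\sum_S\min_t\Big(w_S(t)-\sum_{i\in S}\varphi_{S,i}(t_i)\Big)+\sum_i\min_a\theta_i(a). \tag{1}$$
OSAC maximizes (1) by linear programming.

**Fact 2.4 (Cooper, 2008; Kolmogorov, Thapper, & Živný, 2015)** *In a submodular WCN that has a solution, $\max_\varphi\mathrm{lb}(\varphi)=\min f$.*

### 2.3 Conservative Languages

A *language* is a set of cost functions over a finite set of values. It is *conservative* if it contains all unary functions with costs in $\mathbb Q_{\ge0}\cup\{\infty\}$. It is *NP-hard* if solving the networks built from one of its finite subsets is NP-hard. A function is *expressible* if, up to an additive constant, it is obtained from a sum of functions of the language by minimizing over some variables.

For distinct $i,j\in S$, we denote by $R^S_{ij}$ the set of pairs $(t_i,t_j)$, where $t$ ranges over the allowed tuples of $w_S$.

**Definition 2.5** *A conservative language is* tame *iff it satisfies the following two conditions.*

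- *(T1) For each of its cost functions, a tuple is allowed whenever each of its restrictions to at most two variables extends to an allowed tuple.*
- *(T2) There are no expressible binary function $g$ and values $a\ne b$ such that $g(a,b)+g(b,a)<g(a,a)+g(b,b)$ and at least one of $g(a,a)$, $g(b,b)$ is finite.*

*A WCN is tame iff its cost functions are restrictions to its domains of functions from one tame language.*

Condition (T1) is preserved when the domains are restricted.

**Fact 2.6 (Kolmogorov & Živný, 2013)** *A conservative language that is not tame is NP-hard.*

In their terminology, a violation of (T2) is a soft self-loop. Building on Takhanov (2010), they also show that a conservative language with no majority polymorphism is NP-hard. A majority polymorphism implies (T1) (Jeavons, Cohen, & Cooper, 1998).

## 3. Solving Submodular Networks

Throughout this section the WCN is submodular. We cut each domain into a few blocks and minimize over the choices of blocks. The cost of a choice is the exact optimum of the corresponding box, computed recursively.

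Hard constraints are handled by bounds consistency, as for the max-closed constraints of Jeavons and Cooper (1995).

**Lemma 3.1** *Given a box $B$ of width $\omega$, one can find the least solution $\mathsf{Least}(B)$ in $B$, or decide that $B$ contains no solution, with $O(ne\omega^r)$ evaluations and space $O(nL)$. The same holds for the greatest solution $\mathsf{Greatest}(B)$.*

**Proof:** Let $\ell$ be the lower corner of the current box. Suppose some $w_S$ with $i\in S$ has no allowed tuple in the box that gives $x_i$ the value $\ell_i$. We then increase $\ell_i$ by one, which loses no solution. A pass over all pairs $(S,i)$ takes $O(e\omega^{r-1})$ evaluations. After at most $n\omega+1$ passes, the box is empty or stable.

If it is stable, each $w_S$ has, for each $i\in S$, an allowed tuple $t\ge\ell_S$ with $t_i=\ell_i$. The meet of these tuples is $\ell_S$, which is therefore allowed. Hence $\ell$ is the least solution. The other case is symmetric. $\square$

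Fix an integer $K\ge2$. Let $\ell\le u$ be solutions and let $\omega$ be the width of $[\ell,u]$. Cut each interval $[\ell_i,u_i]$ into at most $K$ blocks of $\lceil\omega/K\rceil$ consecutive values, the last of which may be shorter. Let $E$ be the set of pairs $(i,a)$ such that $a$ begins a block of $x_i$ other than the first. Thus $|E|<nK$. For $y\in[\ell,u]$, define
$$\sigma(y)=\{(i,a)\in E: y_i\ge a\}.$$

Let $\mathcal R$ be the family of the sets $\sigma(y)$, where $y$ is a solution in $[\ell,u]$. For $X\in\mathcal R$, the set $B_X=\sigma^{-1}(X)$ is a product of blocks, and we put $g(X)=\min_{B_X}f$.

For an arbitrary $X\subseteq E$, the set $\{y\in[\ell,u]:\sigma(y)\supseteq X\}$ is a box that contains $u$. Let $\overline X$ be the image under $\sigma$ of its least solution. Then $\overline X$ is the least member of $\mathcal R$ containing $X$. Following the usual treatment of ring families (Schrijver, 2000), we define
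$$h(X)=g(\overline X)+(U+1)\,|\overline X\setminus X| .$$

**Lemma 3.2** *The function $h$ is submodular on $2^E$. Every minimizer $X$ of $h$ belongs to $\mathcal R$ and satisfies $g(X)=\min_{[\ell,u]}f$.*

**Proof:** The map $\sigma$ turns $\wedge$ and $\vee$ into $\cap$ and $\cup$, so $\mathcal R$ is closed under intersection and union. If $y$ and $z$ are optimal in $B_X$ and $B_Y$, then
$$g(X\cap Y)+g(X\cup Y)\le f(y\wedge z)+f(y\vee z)\le f(y)+f(z)=g(X)+g(Y).$$
Hence $G(X)=g(X)+(U+1)|X|$ is submodular on $\mathcal R$. It is also increasing, since $0\le g\le U$. For all $X,Y\subseteq E$, it follows that
$$G(\overline X)+G(\overline Y)\ge G(\overline X\cap\overline Y)+G(\overline X\cup\overline Y)\ge G(\overline{X\cap Y})+G(\overline{X\cup Y}).$$
So $h(X)=G(\overline X)-(U+1)|X|$ is submodular. Finally, $h=g\le U$ on $\mathcal R$, and $h>U$ elsewhere. $\square$

---

**Algorithm 1**: Solving a submodular WCN on a box.

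**Function** $\mathsf{Solve}(B)$

1. **if** $B$ contains no solution **then return** failure;
2. $\ell\leftarrow\mathsf{Least}(B)$; $u\leftarrow\mathsf{Greatest}(B)$;
3. **if** $\ell=u$ **then return** $\ell$;
4. cut $[\ell,u]$ into blocks;
5. find a minimizer $X^*$ of $h$ by Fact 2.3, where each evaluation of $h(X)$ computes $\overline X$ by $\mathsf{Least}$, and $g(\overline X)$ as $f(\mathsf{Solve}(B_{\overline X}))$;
6. **return** $\mathsf{Solve}(B_{X^*})$.

---

With $K=2$, each of the $\log_2d$ levels would multiply the time by a polynomial in $n$. The remedy is to take $K$ polynomial in $n$ and $L$. This overhead then becomes a small power of the factor by which the domains shrink.

**Theorem 3.3 (Time and space complexity)** *For fixed $r$ and $\varepsilon>0$, a submodular WCN can be solved in space $(nL)^{O(1)}$ and time $e\,(nL)^{O(1)}\,d^{\max(r,\,2+\varepsilon)}$.*

**Proof:** Algorithm 1 is correct by Lemmas 3.1 and 3.2 and induction on the width.

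The function $h$ is bounded by $3nKU$. By Fact 2.3, one call therefore makes at most $q=O(n^2K^2(L+\log K))$ recursive calls. Take $K=(2nL)^c$, with a constant $c$ that depends on $\varepsilon$ and is large enough to give $q\le K^{2+\varepsilon}$.

Let $H=\lceil\log_Kd\rceil$. A box at depth $j$ has width at most $K^{H-j}$, so the depth is at most $H\le L$. A suspended call stores a box and the state of the algorithm of Fact 2.3 on fewer than $nK$ elements. This takes $(nL)^{O(1)}$ bits, which proves the space bound.

There are at most $q^j$ calls at depth $j$. By Lemma 3.1, each spends time $e(nL)^{O(1)}K^{r(H-j)}$ outside its recursive calls. With $\alpha=\max(r,2+\varepsilon)$, we have
$$\sum_{j=0}^{H}q^jK^{r(H-j)}\le(H+1)K^{\alpha H}\le(H+1)(Kd)^{\alpha}.$$
The time bound follows. $\square$

For $r\ge3$, this is the power of $d$ found in the $O(er^2d^r)$ bound for merely enforcing BAC (Zytnicki et al., 2009). If all costs are finite, Lemma 3.1 is not needed and the exponent is $2+\varepsilon$ at every arity.

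## 4. From Tame Networks to Submodular Networks

A tame WCN need not be submodular under any ordering of its domains, because values that are not viable may prevent it. The known algorithms first remove such values by local consistency. We cannot do this, since we have no room to record which values have been deleted. We instead give two deletion rules that refer only to the original network, and show that one round of them is enough.

Throughout this section the WCN is tame.

### 4.1 The Pair Graph

For tuples $p,q$ on $S$, the *cube* $Q(p,q)$ is the product of the sets $\{p_i,q_i\}$. For $I\subseteq S$, we write $p^I$ for the tuple equal to $q$ on $I$ and to $p$ elsewhere.

A *square* of $w_S$ consists of tuples $p,q$ and a partition of $\{i:p_i\ne q_i\}$ into non-empty sets $I,J$, such that the allowed tuples in $Q(p,q)$ are exactly $p$, $q$, $p^I$ and $p^J$. The square is *strict* if
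$$w_S(p)+w_S(q)<w_S(p^I)+w_S(p^J).$$

**Definition 4.1** *The* pair graph *has a node $(i,a,b)$ for all distinct $a,b\in D(x_i)$. It has two kinds of undirected edges, called links.*

- *A relation $R=R^S_{ij}$ gives a* crisp link *between $(i,a,b)$ and $(j,a',b')$ if it contains $(a,a')$ and $(b,b')$, but not both of $(a,b')$ and $(b,a')$. The link is* rigid *if $R$ contains neither of these last two pairs.*
- *A strict square gives a* cost link *between $(i,p_i,q_i)$ and $(j,p_j,q_j)$ for all $i\in I$ and $j\in J$. Cost links are not rigid.*

Parallel links are kept distinct. The *mirror* of $(i,a,b)$ is $(i,b,a)$. If two nodes are linked, so are their mirrors. A connected component is *twisted* if it contains a node and its mirror. It then contains the mirror of each of its nodes.

The first lemma adapts an argument of Kolmogorov and Živný (2013).

**Lemma 4.2** *Every link in a twisted component is rigid.*

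**Proof:** A link between $(i,a,b)$ and $(j,a',b')$ yields an expressible function $g$ on $\{a,b\}\times\{a',b'\}$ with
$$g(a,a')+g(b,b')<g(a,b')+g(b,a').$$
For a crisp link, minimize $w_S$ over the other variables. For a cost link, first restrict $w_S$ to the cube. If the link is not rigid, at least one of the two terms on the right is finite.

By adding unary costs we can make $g(a,a')=g(b,b')=0$. Adding a rational $\eta$ to the value $a$ of the first variable, and $-\eta$ to the value $a'$ of the second, keeps these zeros. It changes the other two entries by $+\eta$ and $-\eta$. Their sum is positive, so a suitable $\eta$ makes both positive.

Suppose a twisted component has a link that is not rigid. Take a walk through this link from a node $(i,a,b)$ to its mirror. Give each position of the walk a fresh variable, restricted to the two values of its node. Add up the functions of the links, and minimize over the inner variables. Call the result $G$.

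Choosing the first value at every position, or the second at every position, gives $G(a,b)=G(b,a)=0$. Every other choice switches between first and second values somewhere, so $G(a,a)$ and $G(b,b)$ are positive. Switching only at the non-rigid link, in a direction of finite cost, shows that one of them is finite. This contradicts (T2). $\square$

**Lemma 4.3** *If $a\in D(x_i)$ is viable, then no node $(i,a,b)$ lies in a twisted component.*

**Proof:** Suppose there is a walk $(i_s,a_s,b_s)$, $0\le s\le T$, from $(i,a,b)$ to $(i,b,a)$. By Lemma 4.2, its step from $s$ to $s+1$ is a rigid link, given by some relation $R_s$. Let $y$ be a solution with $y_i=a$, and put $c_s=y_{i_s}$. Then $(c_s,c_{s+1})\in R_s$ for all $s<T$. Moreover, $c_0=a_0$ and $c_T=b_T$.

Let $\tau$ be the largest index such that $(i_0,c_0,b_0),\dots,(i_\tau,c_\tau,b_\tau)$ are nodes and form a walk whose links are given by $R_0,\dots,R_{\tau-1}$. Since $c_T=b_T$, we have $\tau<T$. This second walk lies in the same component, so its links are rigid. In particular, $(b_s,c_{s+1})\notin R_s$ for $s<\tau$.

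By maximality, either $c_{\tau+1}=b_{\tau+1}$, or $R_\tau$ contains both $(c_\tau,b_{\tau+1})$ and $(b_\tau,c_{\tau+1})$. In both cases, $(c_\tau,b_{\tau+1})\in R_\tau$.

Now take variables $z_0,\dots,z_T$. Restrict $z_s$ to $\{a_s,b_s,c_s\}$ for $s\le\tau$, and to $\{a_s,b_s\}$ for $s>\tau$. On $(z_s,z_{s+1})$, place an expressible function whose allowed pairs are $R_s$. Let $G(z_0,z_T)$ be the minimum of the sum over the inner variables. The three sequences
$$(a_0,\dots,a_T),\qquad(b_0,\dots,b_T),\qquad(c_0,\dots,c_\tau,b_{\tau+1},\dots,b_T)$$
show that $G(a,b)$, $G(b,a)$ and $G(a,a)$ are finite. By rigidity, $z_s=b_s$ forces $z_{s+1}=b_{s+1}$ for every $s$. Since $b_T=a$, we get $G(b,b)=\infty$. This contradicts (T2). $\square$

### 4.2 Orienting Pairs of Values

Order the nodes lexicographically. Let $\rho(i,a,b)$ be the least node in the component of $(i,a,b)$. Let $\lambda(i,a,b)$ be the pair formed by the first two entries of $\rho(i,a,b)$, that is, a variable index and a value. These pairs are also compared lexicographically. For distinct $a,b\in D(x_i)$, we write
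$$a\to b\quad\text{iff}\quad\rho(i,a,b)<\rho(i,b,a).$$

Two values are *comparable* if $a\to b$ or $b\to a$. This fails exactly when their component is twisted. By Lemma 4.3, a viable value is comparable with every other value of its domain. The relation $\to$ need not be transitive.

If $(i,a,b)$ and $(j,a',b')$ are linked, then $a\to b$ iff $a'\to b'$. For each relation $R=R^S_{ij}$, this gives the *crossing rule*:
$$(a,a'),(b,b')\in R,\quad a\to b,\quad b'\to a'\quad\Longrightarrow\quad(a,b'),(b,a')\in R. \tag{2}$$

In the rest of this section, $\wedge$ and $\vee$ refer to $\to$: when $a\to b$, we have $a\wedge b=a$ and $a\vee b=b$.

**Lemma 4.4** *Let $p,q$ be allowed tuples of $w_S$ such that $p_i$ and $q_i$ are equal or comparable for every $i\in S$. Then $w_S(p\wedge q)+w_S(p\vee q)\le w_S(p)+w_S(q)$.*

**Proof:** The relation $\to$ makes $Q(p,q)$ a Boolean lattice. Let $F$ be its set of allowed tuples, and let $t,t'\in F$. On any two variables, $t\wedge t'$ and $t\vee t'$ either agree with $t$ and $t'$ in some order, or they are the two pairs supplied by (2). By (T1), both tuples are allowed. So $F$ is a distributive lattice.

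On a finite distributive lattice, it suffices to check submodularity for distinct $t,t'$ that both cover $t\wedge t'$. For such a pair, the interval of $F$ from $t\wedge t'$ to $t\vee t'$ has exactly four elements, and it equals $F\cap Q(t,t')$. Thus $t,t'$ form a square, with $I=\{i:t_i\to t'_i\}$ and $J=\{j:t'_j\to t_j\}$.

If submodularity failed for $t,t'$, this square would be strict. It would link $(i,t_i,t'_i)$ to $(j,t_j,t'_j)$ for $i\in I$ and $j\in J$. This is impossible, since these two nodes have opposite orientations. $\square$

It remains to remove the cycles of $\to$. The next lemma shows that a cycle through a solution propagates over a whole component. We say that a node $(i,a,b)$ *encircles* a solution $y$ if $a\to b\to y_i\to a$.

**Lemma 4.5** *Suppose that $(i,a,b)$ encircles the solution $y$ and is linked to $(j,a',b')$. Then $(j,a',b')$ encircles $y$, and $(i,a,y_i)$ is linked to $(j,a',y_j)$.*

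**Proof:** We prove the statement for crisp links, and then show that the link cannot be a cost link.

*Crisp links.* Let $R$ give the link, and put $c=y_i$ and $c'=y_j$. Then $R$ contains $(a,a')$, $(b,b')$ and $(c,c')$, and $a'\to b'$. We apply (2) in two ways.

- If $(c,b')\in R$, then crossing it with $(a,a')$ gives $(c,a'),(a,b')\in R$.
- If $(c,a')\in R$, then crossing it with $(b,b')$ gives $(c,b'),(b,a')\in R$.

Each hypothesis implies the other, so either would put both $(a,b')$ and $(b,a')$ in $R$. The definition of a link excludes this. Hence $R$ contains neither $(c,a')$ nor $(c,b')$.

It follows that $c'\notin\{a',b'\}$. It also follows that $R$ links $(i,a,c)$ to $(j,a',c')$, and $(i,b,c)$ to $(j,b',c')$. Therefore $b'\to c'\to a'$, as required.

*Cost links.* Suppose the link comes from a strict square $p,q,I,J$ of $w_S$, with $i\in I$, $p_i=a$ and $q_i=b$. The cost links of this square give $p_l\to q_l$ for all $l\in J$.

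We first claim that the nodes $(m,p_m,q_m)$, for $m\in I$, are connected by crisp links. Otherwise, split $I$ into non-empty parts $I_1,I_2$ with no crisp link between them, and consider the tuple $p^{I_1}$. On two variables $m\in I_1$ and $l\in I_2$, it takes a pair of $R^S_{ml}$, since there is no link. On any other set of at most two variables, it agrees with $p$ or with $p^I$. By (T1) it is a fifth allowed tuple in the cube, a contradiction. The crisp case now gives
$$p_m\to q_m\to y_m\to p_m\qquad\text{for all }m\in I. \tag{3}$$

Write $\langle\alpha,\beta\rangle$ for the tuple equal to $\alpha$ on $I$ and to $\beta$ on $S\setminus I$. The four tuples with $\alpha,\beta\in\{p,q\}$ are those of the square.

We next claim that $\langle y,\beta\rangle$ is allowed for $\beta\in\{p,q\}$. By (T1), it is enough to show that $(y_m,\beta_l)\in R^S_{ml}$ for $m\in I$ and $l\in S\setminus I$. This relation contains $(p_m,\beta_l)$, $(q_m,\beta_l)$ and $(y_m,y_l)$. Since $y_l$ is viable, one of three cases holds.

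- If $\beta_l=y_l$, there is nothing to prove.
- If $\beta_l\to y_l$, apply (2) to $(y_m,y_l)$ and $(p_m,\beta_l)$.
- If $y_l\to\beta_l$, apply (2) to $(q_m,\beta_l)$ and $(y_m,y_l)$.

The difference $\delta(\alpha)=w_S\langle\alpha,q\rangle-w_S\langle\alpha,p\rangle$ is therefore finite for $\alpha\in\{p,q,y\}$. If $\alpha_m\to\alpha'_m$ for all $m\in I$, then Lemma 4.4 applied to $\langle\alpha,q\rangle$ and $\langle\alpha',p\rangle$ gives $\delta(\alpha')\le\delta(\alpha)$. By (3), we get $\delta(p)\le\delta(y)\le\delta(q)$. But strictness of the square says that $\delta(q)<\delta(p)$, a contradiction. $\square$

### 4.3 One Round of Deletions

**Definition 4.6** *A value $c\in D(x_i)$ is* rejected *iff at least one of the following holds.*

- *(R1) Some other value of $D(x_i)$ is not comparable with $c$.*
- *(R2) There are $a,b\in D(x_i)$ with $a\to b\to c\to a$ and $\lambda(i,a,c)\ge\lambda(i,b,a)$.*

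Both rules refer to the pair graph of the original network, which is never updated.

**Example 4.7** Take the domains $\{0,1,2\}$ and the hard constraints $x_2=x_1+1$, $x_3=x_2+1$ and $x_1=x_3+s$, all modulo 3. For $s=1$, no value is rejected. The three domains receive the orders $(0,1,2)$, $(1,2,0)$ and $(2,0,1)$, which make the network submodular. For $s=0$, the network is arc consistent but has no solution. Every domain is oriented cyclically and $\lambda$ is constant, so (R2) rejects all values.

**Theorem 4.8 (Reordering)** *In a tame WCN:*

1. *no viable value is rejected;*
2. *the relation $\to$ is a strict total order on the remaining values of each domain, and the restricted network is submodular for these orders;*
3. *whether a value is rejected, and the remaining value of a given rank, can be computed in polynomial time and space $O(L)$.*

**Proof:** For the first claim, let $c=y_i$ for a solution $y$. Rule (R1) does not apply, by Lemma 4.3. Suppose $a\to b\to c\to a$, and let $C$ be the component of $(i,a,b)$.

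Apply Lemma 4.5 along walks in $C$. Every node $(j,a',b')$ of $C$ encircles $y$, and $(j,a',y_j)$ lies in the component of $(i,a,c)$. Taking the least node of $C$ gives the first inequality below, and $a\to b$ gives the second:
$$\lambda(i,a,c)\le\lambda(i,a,b)\le\lambda(i,b,a).$$
Suppose the last two terms were both equal to $(j,v)$. The component of $(i,b,a)$ is the mirror of $C$. So $C$ would contain a node $(j,v,\cdot)$ and a node $(j,\cdot,v)$. Both encircle $y$, which gives $y_j\to v$ and $v\to y_j$. This is impossible. Hence $\lambda(i,a,c)<\lambda(i,b,a)$, and (R2) does not apply.

For the second claim, any two remaining values of a domain are comparable, by (R1). Suppose three of them form a cycle $a\to b\to c\to a$. Since (R2) rejects none of $c$, $a$ and $b$, we have
$$\lambda(i,a,c)<\lambda(i,b,a)<\lambda(i,c,b)<\lambda(i,a,c),$$
which is absurd. A tournament with no cycle of length three is a total order. Submodularity follows from Lemma 4.4.

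For the third claim, the pair graph has at most $nd^2$ nodes. To test whether two nodes are linked, we enumerate cost functions, pairs of tuples and the at most $2^r$ points of their cube. This takes polynomial time and space $O(L)$. Undirected connectivity can be decided in logarithmic space (Reingold, 2008), with polynomially many such tests. We compute $\rho$ by scanning the nodes in order. The rules and the ranks then need only a constant number of nested loops over a domain. $\square$

We can now prove the main result.

**Theorem 4.9 (Dichotomy)** *For every fixed $r$, one algorithm solves all tame WCNs of arity at most $r$, in polynomial time and space $(nL)^{O(1)}$. Hence every conservative language of arity at most $r$ is either NP-hard or solved within these bounds. The algorithm, the constants and the exponents depend only on $r$, and not on the language or its number of values.*

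**Proof:** If some domain is entirely rejected, there is no solution. Otherwise, name the remaining values by their ranks. By Theorem 4.8, this gives a submodular WCN with the same solutions and costs.

We run Algorithm 1 on this network, with $\varepsilon=1$, without building it. At each evaluation, the ranks are translated back into values. This multiplies the time by a polynomial and adds $O(L)$ to the space. The returned solution is translated in the same way. The statement on languages follows from Fact 2.6. $\square$

## 5. Computing an Optimal Soft Arc Consistency Closure

Theorem 4.9 finds the optimum without moving any cost. We now show that the cost moves can be produced as well. There are too many to store, so they are written out one after another. Adding a constant to a function $\varphi_{S,i}$ does not change (1). It is therefore enough to write the differences of $\varphi_{S,i}$ between consecutive values.

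**Theorem 5.1** *Consider a tame WCN of fixed arity that has a solution. Restrict it to its viable values, ordered as in Theorem 4.8. In polynomial time and space $(neL)^{O(1)}$, one can write the viable values and the consecutive differences of cost moves $\varphi$ on the restricted network such that $\mathrm{lb}(\varphi)=\min f$.*

**Proof:** After reordering, Lemma 3.1 tests whether a value is viable. By recomputing ranks on demand, we may assume that the WCN is submodular and that all its values are viable. The two corners of the full box are then solutions.

We solve a more general problem recursively. The input is a box $B=[p,q]$ whose corners are solutions, and non-negative unary *discounts* $c_i$. Write $c(y)=\sum_ic_i(y_i)$. Let $\mathrm{lb}_B(\varphi,c)$ be the expression (1), with the minima taken over $B$ and with $\theta_i-c_i$ in place of $\theta_i$. It is always at most $\min_B(f-c)$, and we look for $\varphi$ such that
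$$\mathrm{lb}_B(\varphi,c)=\min_B(f-c). \tag{4}$$
Given a minimizer $m$ of $f-c$ on $B$, equation (4) holds iff $m$ attains every minimum on the left. The first call has the full box and $c=0$.

If $B$ has width at most two, we obtain $\varphi$ by linear programming, using Fact 2.4, and write its differences.

Otherwise, choose $i$ with $q_i-p_i\ge2$, and let $v=\lfloor(p_i+q_i)/2\rfloor$. Some solution $y$ has $y_i=v$, and $(y\vee p)\wedge q$ is such a solution in $B$. Using Theorem 3.3, compute a minimizer $m$ of $f-c$ among the points of $B$ that give $x_i$ the value $v$. Compute also
$$\gamma=(f-c)(m)-\min_B(f-c)\ge0.$$
Obtain $c'$ from $c$ by adding $\gamma$ to $c_i(v)$. Then $f-c'$ has the same minimum on $B$ as $f-c$, and $m$ attains it.

We recurse on $[p,m]$ and on $[m,q]$ with discounts $c'$, and obtain $\varphi^-$ and $\varphi^+$. Shift these by constants so that they vanish at $m$. For each $S$ and $j\in S$, define
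$$\varphi_{S,j}(a)=\varphi^-_{S,j}(a\wedge m_j)+\varphi^+_{S,j}(a\vee m_j).$$
The consecutive differences of $\varphi$ are exactly those that the two recursive calls have written.

Since $m$ is optimal in both sub-boxes, every tuple $t$ on $S$ within $B$ satisfies
$$w_S(t\wedge m_S)+w_S(t\vee m_S)-\sum_{j\in S}\varphi_{S,j}(t_j)\ge2w_S(m_S).$$
By submodularity, $w_S(t)-\sum_j\varphi_{S,j}(t_j)\ge w_S(m_S)$. Also, $m_j$ minimizes $\theta_j-c'_j$ on both $[p_j,m_j]$ and $[m_j,q_j]$. So (4) holds for $c'$. Returning from $c'$ to $c$ cannot decrease the left side, and leaves the right side unchanged. Hence (4) holds for $c$.

It remains to bound the resources. Each step halves one side, so the depth is at most $nL$. Each pair of consecutive values of a domain lies in exactly one leaf, and every leaf other than the root contains such a pair. There are therefore at most $nd$ leaves.

Let $\Delta$ be the sum of all current discounts. Then $\gamma\le U+\Delta$, so $U+\Delta$ at most doubles at each level. The discounts are thus at most $nL$ integers of $O(nL)$ bits. The stack, the calls to Algorithm 1 and the linear programs all fit in space $(neL)^{O(1)}$, and the total time is polynomial. $\square$

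After these moves and the projection of the minima, $w_\varnothing$ equals the optimum, and an optimal solution has cost zero in every other cost function. The resulting network is OSAC and VAC, and bounds consistency on its zero-cost tuples empties no domain. For tame networks, this realizes the combination of bounds reasoning and VAC that Zytnicki et al. (2009) suggested.

## 6. Limits of the Approach

We first check that the power of $d$ in Theorem 3.3 is optimal for $r\ge3$, and optimal up to $\varepsilon$ for $r=2$.

**Proposition 6.1** *Solving submodular WCNs of arity $r$, with hard constraints, requires $d^r$ evaluations in the worst case.*

**Proof:** A cost function with at most one allowed tuple is submodular. An algorithm that has seen only infinite costs must evaluate every tuple before reporting that there is no solution. $\square$

We next ask whether the space bound extends to other tractable networks. For reachability in a directed graph with $N$ vertices, the best space bound we know of in polynomial time is $N/2^{\Theta(\sqrt{\log N})}$ (Barnes, Buss, Ruzzo, & Schieber, 1998). The following reduction uses the recursion of Savitch (1970).

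**Proposition 6.2** *Consider the crisp networks whose constraint graph is a path and whose own constraints, with no further unary costs, form a tractable language. If one algorithm solves all of them in polynomial time and space $(nL)^{O(1)}$, then for every $\varepsilon>0$ directed reachability can be decided in polynomial time and space $O(N^\varepsilon)$.*

**Proof:** Let $m=\lceil N^\eta\rceil$ for a constant $\eta>0$. Let $P_j(s,t)$ say that there is a walk of length at most $m^j$ from $s$ to $t$. We decide $P_j(s,t)$ with a network on variables $z_0,\dots,z_m$.

The domain of $z_i$ consists of its own copy of the vertex set and two new values $\alpha_i,\beta_i$. The constraint on $(z_i,z_{i+1})$ allows the vertex pairs that satisfy $P_{j-1}$, together with $(\alpha_i,\alpha_{i+1})$, $(\beta_i,\beta_{i+1})$ and $(\beta_i,\alpha_{i+1})$. We also require $z_0\in\{s,\alpha_0\}$ and $z_m\in\{t,\beta_m\}$. This network has a solution iff $P_j(s,t)$ holds.

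Its language is tractable. If there is a solution, map each domain to its value in that solution. If there is none, map to $\alpha_i$ the vertices of copy $i$ that can be reached from $s$ through the first $i$ binary constraints, map the other vertices of that copy to $\beta_i$, and fix $\alpha_i$ and $\beta_i$. In both cases the map preserves every constraint and leaves at most two values in each domain. Any instance over this language therefore reduces to 2-SAT.

We apply the assumed algorithm and evaluate $P_{j-1}$ recursively. Reachability needs $\lceil1/\eta\rceil$ levels, so the time is polynomial. The space is $(m\log N)^{O(1)}$, with an exponent independent of $\eta$. For $\eta$ small enough, this is $O(N^\varepsilon)$. $\square$

Arc consistency decides crisp networks on paths. The same consequence would thus follow from any lower bound for arbitrary WCNs that is at least as strong as arc consistency and is computed within our time and space bounds.

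## 7. Other Related Works

Binary submodular networks reduce to minimum cut (Ishikawa, 2003; Cohen, Cooper, Jeavons, & Krokhin, 2004). The graphs have about one node per value, and the algorithm of Ajanthan et al. (2017) stores $O(d)$ flow values per cost function. Algorithms that keep no data per value are known under discrete convexity assumptions, which restrict the unary costs as well (Kolmogorov & Shioura, 2009). Our unary costs are arbitrary.

That partial minimization preserves submodularity goes back to Topkis (1978). Krokhin and Larose (2008) nest a minimization over the classes of a lattice congruence with a minimization inside the classes, in order to prove tractability for fixed lattices. Section 3 uses the same nesting. What it adds is the choice of the number of blocks, the use of bounds consistency, and the resulting bounds for growing domains.

Graphs on pairs of values appear in the classifications of Takhanov (2010), Hell and Rafiey (2012), and Kolmogorov and Živný (2013). Schlesinger (2007) finds submodular orders for finite-valued binary networks. Cohen, Cooper, and Jeavons (2008) turn tournaments into total orders after enforcing strong 3-consistency, and Lemma 4.5 is related to their analysis of cyclic triples. Kolmogorov and Živný extend a partial orientation to all pairs, again after enforcing consistency. Lemmas 4.3 and 4.5 need only a single solution, and hold in the presence of values that are not viable. This is what allows the rules of Definition 4.6 to replace propagation.

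Splitting a box at a constrained optimum, as in Section 5, is familiar from searching in monotone matrices (Aggarwal, Klawe, Moran, Shor, & Wilber, 1987). The discounts let us use this split to construct cost moves.

## 8. Conclusions and Future Work

For conservative languages of fixed arity, large domains do not force large memory. Unless the language is NP-hard, an optimal solution can be computed in polynomial time and in space polylogarithmic in the domain size. The same is true of an optimal soft arc consistency closure on the viable values.

These are complexity results, and we have not implemented the algorithms. The polynomials in $n$ and $L$ have high degree, so the space saving appears only when $d$ is very large compared with $n$. Section 4 also relies on heavy recomputation. It would be useful to know whether a variant of Algorithm 1 with few blocks works well on temporal and genomic problems.

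Two theoretical questions remain. The first is whether submodular networks can be solved in polynomial time with the $O(n+er)$ words used by BAC. The second is whether Theorem 4.9 extends to crisp languages that contain all unary constraints but no soft unary costs. More languages are tractable in that setting, and Proposition 6.2 does not apply to them.
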